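\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\WN}{\mathrm{WN}}
\newcommand{\FD}{\mathrm{FD}}

\begin{document}

\title{Graph Learning From Multi-Attribute Gaussian Time Series Reduces to a White Noise Problem Up to Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider inference on the conditional independence graph of a stationary Gaussian time series with $p$ nodes and $m$ attributes per node, given $n$ consecutive samples. The graph is the block zero pattern of the inverse power spectral density. For vector autoregressions of fixed order and $mp\le cn$, we construct a polynomial-time randomized estimator of all coefficients of the inverse spectrum. Up to $e^{-cn}$ in total variation, its errors are mutually independent zero-mean Gaussian variables of known variance. No sparsity, incoherence, mixing rate or upper bound on the spectrum is needed, and the variance can be brought arbitrarily close to the smallest possible value. Conversely, for bounded spectra and $mp\le cn/\ln n$, the time series can be simulated from such Gaussian data. In this range every bounded-loss inference problem for the time series is equivalent, up to a constant factor in sample size, to the same problem in the Gaussian sequence model. The linear range of the estimator cannot be enlarged in order, even for graphs with at most one edge. As an application we obtain mutually independent $p$-values for all candidate edges, finite-sample false discovery rate control, and graph recovery with a known threshold.
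\end{abstract}

\section{INTRODUCTION}\label{intro}
\IEEEPARstart{C}{onditional} independence graphs (CIGs) record which parts of a multivariate time series interact directly. Let $x(t)\in\mathbb{R}^{mp}$ be a zero-mean stationary Gaussian series made up of $p$ sub-series, one per node, each with $m$ attributes. Let $S(f)$ be its power spectral density (PSD) and put $\Phi(f)=S^{-1}(f)$. Two nodes are conditionally independent given the others exactly when the corresponding $m\times m$ block of $\Phi(f)$ vanishes at all frequencies \cite{Dahlhaus}. To learn the graph is to find the nonzero blocks of $\Phi$.

Tugnait \cite{Tugnait} studies this problem, with dimension growing with the sample size $n$, through a penalized frequency-domain likelihood. That analysis treats the discrete Fourier transform values as independent and the PSD as constant on bands. Its recovery theorem needs an edge strength that grows with the size of the whole graph, and a threshold that depends on the unknown weakest edge. The paper asks for the information-theoretic sample complexity, and points out that temporal dependence obstructs cross-validation.

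These difficulties would disappear if the coefficients of $\Phi$ were observed directly in white Gaussian noise. Each candidate edge would then be a separate chi-square testing problem, and the theory of the Gaussian sequence model would apply. We show that such an observation can be manufactured from the time series. This remains true when $mp$ is proportional to $n$, so that there are of order $n^2$ unknown parameters.

\subsection{RELATED WORK}
Regularized estimators of sparse inverse PSDs are analyzed in \cite{Jung,Deb,Wang,Tugnait}. Inference is developed in \cite{Krampe,Deb2}; in particular \cite{Krampe} gives de-biased partial coherences and asymptotic false discovery rate (FDR) control. For i.i.d.\ data, \cite{Ren} proves entrywise asymptotic normality under sparsity and \cite{LiM} controls the FDR by knockoffs. These works do not approximate the joint law of all entries in total variation.

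The closest results concern equivalence of experiments. Golubev, Nussbaum and Zhou \cite{GNZ} show that a scalar Gaussian time series is asymptotically equivalent to a white noise model. Their proof is nonconstructive. Butucea, Meister and Rohde \cite{BMR} give a Gaussianization scheme for general covariance models, in which the number of parameters must stay below the tenth root of the number of scalar observations. Both papers lose no information asymptotically, whereas we give up a constant factor to make the noise white.

Arguments based on a central limit theorem meet a barrier already for i.i.d.\ data. A $q\times q$ Wishart matrix with $n$ degrees of freedom is close in total variation to the matching Gaussian matrix only if $q^3=o(n)$ \cite{BDER,JiangLi}. The inverse Wishart reduction of \cite{BB} has the same cubic restriction. The reduction of \cite{BH} goes beyond it for sparse rank-one perturbations of the identity. We know of no earlier reduction for unrestricted precision matrices in this range, even for i.i.d.\ data.

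Our proofs borrow several ideas. Conditioning on the ends of blocks is Besag's coding method \cite{Besag}. Splitting a sufficient statistic by sampling the summands given their sum is data thinning \cite{Thin}. Running the heat equation backwards to expose a Gaussian component is used for Wigner matrices in \cite{EPRSY}. Reductions obtained by truncating a signed kernel appear in \cite{LBP}. Periodic approximations of a stationary series are used in \cite{GNZ}, and the determinantal formula for products of characteristic polynomials is in \cite{BrH}. The main new ingredient is Lemma 1, which controls the backward heat flow of a power of the determinant in linear dimension.

\subsection{OUR CONTRIBUTIONS}
Theorem 1 turns the time series into a white noise observation of $\Phi$ for $mp\le cn$. Theorem 2 goes in the opposite direction, and also produces data that obey the idealized likelihood of \cite{Tugnait}. The noise levels in both directions have optimal constants. Theorem 3 shows that Theorem 1 fails for $mp\ge Cn$. Theorem 4 gives the consequences for testing edges and recovering the graph.

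\subsection{OUTLINE AND NOTATION}
Sec.\ \ref{SM} defines the models, Sec.\ \ref{EST} the estimator, and Sec.\ \ref{TA} states the results. Proofs are in the Appendix.

We write $\iota=\sqrt{-1}$ and $[k]=\{1,\dots,k\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Distances between laws are in total variation. The standard normal density and distribution function are $\varphi$ and $F$, and $H_j$ is the monic Hermite polynomial of degree $j$ for the weight $\varphi$. The proper complex Gaussian law is $\mathcal N_c$.

The space $\Hd$ of Hermitian $d\times d$ matrices has inner product $\tr(AB)$. Its standard Gaussian density is $\gamma(A)\propto e^{-\|A\|_F^2/2}$, and $G$ denotes a matrix with this density. Thus $G_{uu}$ has variance $1$ and $\operatorname{Re}G_{uv}$ has variance $1/2$ for $u\ne v$.

A number $\delta\in(0,1/20]$ is fixed throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line.

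\section{SYSTEM MODEL}\label{SM}
Put $q=mp$, $R(\tau)=\E\{x(t+\tau)x^\top(t)\}$ and $S(f)=\sum_\tau R(\tau)e^{-\iota2\pi f\tau}$. The $(j,k)$th $m\times m$ block of a $q\times q$ matrix $B$ is $B^{(jk)}$. We use the following assumptions, in which $L\ge1$, $\beta_{\min}>0$ and $\beta_{\max}$ are known.
\begin{itemize}
\item[(A1)] The series is zero-mean, stationary and Gaussian, and
\[
\Phi(f)=S^{-1}(f)=\sum_{|\tau|\le L}\Theta_\tau e^{-\iota2\pi f\tau}\succ0\quad\text{for all } f,\qquad \Theta_{-\tau}=\Theta_\tau^\top\in\mathbb R^{q\times q}.
\]
\item[(A2)] $S(f)\succeq\beta_{\min}I$ for all $f$.
\item[(A3)] $S(f)\preceq\beta_{\max}I$ for all $f$.
\end{itemize}
We set $\Theta_\tau=0$ for $|\tau|>L$. Every stable vector autoregression of order at most $L$ with nonsingular innovations satisfies (A1). Infinite order is treated in Remark 1. The nodes $j\neq k$ form an edge of the true edge set $\mathcal E_0$ exactly when
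\begin{equation}\label{strength}
\omega_{jk}^2:=\int_0^1\|\Phi^{(jk)}(f)\|_F^2\,df=\sum_{|\tau|\le L}\|\Theta_\tau^{(jk)}\|_F^2>0 .
\end{equation}

\subsection{PROBLEM FORMULATION}
We compare three ways of observing the same unknown $\Phi$.
\begin{itemize}
\item {\it Time series}, $\TS(n)$. We observe $x(1),\dots,x(n)$.
\item {\it White noise}, $\WN(\sigma^2)$. We observe
\begin{equation}\label{wn}
Y_\tau=\Theta_\tau+\sigma\,\Xi_\tau,\qquad \tau=0,\dots,L .
\end{equation}
The $\Xi_\tau$ are independent. For $\tau\ge1$ their entries are i.i.d.\ $\mathcal N(0,1)$. The matrix $\Xi_0$ is symmetric, with independent $\mathcal N(0,1)$ entries above the diagonal and $\mathcal N(0,2)$ entries on it.
\item {\it Frequency-domain replicates}, $\FD(M,K)$. For each $k\in[M]$ we observe $K$ vectors with law $\mathcal N_c(0,S(f_k))$, where $f_k=(2k-1)/(4M)$, all independent. Apart from a shift of the frequencies by half a Fourier bin, this is the model postulated in \cite{Tugnait}.
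\end{itemize}
One model {\it reduces to} another {\it with error} $\varepsilon$ if a randomized map, not depending on $\Phi$, sends data from the first to an output whose law is within $\varepsilon$ of the second, for every admissible $\Phi$. Any procedure for the second model can then be run on the first, and the probability of any event changes by at most $\varepsilon$. Our objective is to reduce $\TS(n)$ to $\WN(\sigma^2)$ and back, with $\sigma^2$ of order $1/n$.

\section{PROPOSED ESTIMATOR}\label{EST}
A complex Wishart matrix $W$ with precision parameter $T$ has density proportional to $(\det W)^\nu e^{-\tr(TW)}$ for an integer $\nu$. We write the first factor as a Gaussian convolution. Define the polynomial
\begin{equation}\label{Pdef}
P_\nu(A)=\E\{\det(A+\iota G)^\nu\},\qquad A\in\Hd .
\end{equation}
Let $a_1,\dots,a_d$ be the eigenvalues of $A$ and $\Delta(a)=\prod_{i<j}(a_j-a_i)$. As shown in Appendix \ref{appA},
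\begin{align}
\int_{\Hd}P_\nu(A)\,\gamma(A-W)\,dA&=(\det W)^\nu,\label{conv}\\
P_\nu(A)&=\det\big[H_{\nu+i-1}(a_j)\big]_{i,j=1}^d\big/\Delta(a).\label{herm}
\end{align}
Suppose for a moment that $P_\nu$ were nonnegative and that the constraint $W\succ0$ could be ignored. Then (\ref{conv}) would express $W$ as $A-Z$, with $A$ and $Z$ independent and $Z$ distributed as $T+G$. The conditional law of $A$ given $W$ would not involve $T$, so we could sample $Z$ from $W$.

In fact $P_\nu$ changes sign. We keep only the convex set
\[
\cC_\nu=\{A\in\Hd: A\succ(2+\kappa)\sqrt\nu\,I\},\qquad\kappa=\delta^2/12,
\]
and use the probability density
\begin{equation}\label{kernel}
k_\nu(A\,|\,W)\ \propto\ \mathbf 1\{A\in\cC_\nu\}\,P_\nu(A)\,\gamma(A-W).
\end{equation}
The next lemma, proved in Appendix \ref{appA}, justifies this truncation.

\medskip\noindent{\it LEMMA 1}. There is $c>0$ such that the following hold for $1\le d\le c\nu$.
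\begin{itemize}
\item[(i)] On $\cC_\nu$ we have $P_\nu>0$, the function $\ln P_\nu(A)-\|A\|_F^2/4$ is concave, and $\ln P_\nu$ is $C\sqrt{d\nu}$-Lipschitz.
\item[(ii)] If $W\succeq(1+\delta)\sqrt\nu\,I$, then
\[
\int_{\Hd\setminus\cC_\nu}|P_\nu(A)|\,\gamma(A-W)\,dA\le e^{-c\nu}(\det W)^\nu.\qquad\bullet
\]
\end{itemize}

\noindent{\bf Algorithm 1.} The input is $x(1),\dots,x(n)$, together with $L$, $\beta_{\min}$ and $\delta$.
\begin{enumerate}
\item Set $b=\lceil2L/\delta\rceil$, $w=\lfloor n/(2b)\rfloor$, $d=qb$, $\nu=w-d$ and $\lambda=(1+2\delta)/\big((1-\delta)\beta_{\min}\sqrt\nu\big)$.
\item For $i\in[2w]$, stack $x((i-1)b+1),\dots,x(ib)$ into $u_i\in\mathbb R^d$. Form
\[
z_i=(u_{2i-1}+\iota u_{2i})/\sqrt2,\qquad W=\lambda\sum_{i=1}^w z_iz_i^H .
\]
\item Draw $A$ from $k_\nu(\cdot\,|\,W)$. Regard $Z=A-W$ as a $b\times b$ array of $q\times q$ blocks $Z[s,t]$.
\item For $\tau=0,\dots,L$, output
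\[
\hat\Theta_\tau=\frac{\lambda}{b-2L}\sum_{s=L+1}^{b-L}\operatorname{Re}Z[s,s-\tau],\qquad\hat\Theta_{-\tau}=\hat\Theta_\tau^\top .
\]
\end{enumerate}

\subsection{COMPUTATION}\label{comp}
We count operations on real numbers. Only Step 3 needs comment. By Lemma 1(i) the density of $Z$ is log-concave, and by (\ref{herm}) it can be evaluated up to a constant. It is a standard Gaussian density times the exponential of a $C\sqrt{d\nu}$-Lipschitz function, on a convex set that contains the unit ball about $4\sqrt\nu\,I$. Its inner and outer scales are therefore polynomially bounded. Such a density can be sampled to accuracy $\varepsilon$ in time polynomial in the dimension, in these bounds and in $\ln(1/\varepsilon)$ \cite{LV}. With $\varepsilon=e^{-n}$, Algorithm 1 runs in time polynomial in $n$.

\section{THEORETICAL ANALYSIS}\label{TA}
\noindent{\it THEOREM 1 (From Time Series to White Noise)}. There is $c>0$, depending only on $\delta$, with the following property. Assume (A1), (A2) and
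\begin{equation}\label{dim}
mp\,L^2\le cn .
\end{equation}
Then the joint law of $\hat\Theta_0,\dots,\hat\Theta_L$ is within $e^{-cn/L}$ of the law (\ref{wn}), with the known variance
\begin{equation}\label{sig}
\sigma^2=\frac{\lambda^2}{2(b-2L)}\le\frac{1+10\delta}{n\beta_{\min}^2}.\qquad\bullet
\end{equation}
The proof is in Appendix \ref{appB}. Assumption (A3) is not used, so the autoregression may have roots arbitrarily close to the unit circle.

\medskip\noindent{\it REMARK 1}. Suppose that $\Phi$ has infinitely many coefficients, that (A2) and (A3) hold, and that $t_L:=\sum_{|\tau|>L}\|\Theta_\tau\|\le1/(2\beta_{\max})$. Truncating $\Phi$ at lag $L$ keeps its zero blocks and gives a PSD between $(1+\beta_{\max}t_L)^{-1}S$ and $(1-\beta_{\max}t_L)^{-1}S$. By fact (F3) of the Appendix, the law of the sample changes by at most $3\sqrt{nq}\,\beta_{\max}t_L$. So Theorem 1 holds with this added error and with $\beta_{\min}/(1+\beta_{\max}t_L)$ in place of $\beta_{\min}$. For geometrically decaying coefficients, as in invertible ARMA models, we can take $L$ of order $\ln n$ and $mp$ up to order $n/\ln^2n$. $\quad\Box$

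\medskip\noindent{\it THEOREM 2 (From White Noise to Time Series)}. Assume (A1)--(A3).
\begin{itemize}
\item[(i)] If $M>L$, $mp\le cK$ and $\sigma^2\le1/\big((1+\delta)^2\,2MK\beta_{\max}^2\big)$, then $\WN(\sigma^2)$ reduces to $\FD(M,K)$ with error $Me^{-cK}$.
\item[(ii)] Let $0<\varepsilon<1/2$ and $\ell=\ln(n/\varepsilon)$. There is $C$, depending only on $\delta$ and $\beta_{\max}/\beta_{\min}$, such that if
\[
n\ge CL\ell\,(L\,mp+\ell)\qquad\text{and}\qquad\sigma^2\le\frac{1-10\delta}{n\beta_{\max}^2},
\]
then $\WN(\sigma^2)$ reduces to $\TS(n)$ with error $\varepsilon$. $\quad\bullet$
\end{itemize}
The proof is in Appendix \ref{appC}. Both maps use only linear algebra and log-concave sampling.

\medskip\noindent{\it REMARK 2}. Take any subclass of the processes satisfying (A1)--(A3), for example one defined by degree and edge strength, and any loss with values in $[0,1]$. Under the conditions of Theorems 1 and 2(ii), the minimax risks satisfy
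\begin{equation}\label{sandwich}
\mathcal R_{\WN}\Big(\frac{1-10\delta}{n\beta_{\max}^2}\Big)-\varepsilon\ \le\ \mathcal R_{\TS}(n)\ \le\ \mathcal R_{\WN}\Big(\frac{1+10\delta}{n\beta_{\min}^2}\Big)+e^{-cn/L}.
\end{equation}
In this range of dimensions, sample complexity questions such as the one in \cite{Tugnait} therefore become questions about normal means.

Neither noise level can be improved beyond the factor $1\pm10\delta$. Let $\beta_{\min}<\beta_{\max}$. Compare i.i.d.\ data having $\Theta_0=I/\beta_{\min}$ with the alternative in which the first diagonal entry is multiplied by $1-n^{-1/2}$. The distance between the two laws tends to $2F(1/\sqrt8)-1$ in $\TS(n)$, by the central limit theorem. In $\WN(\sigma^2)$ it equals $2F\big(1/(\sigma\beta_{\min}\sqrt{8n})\big)-1$. A randomized map cannot increase this distance. So a reduction as in Theorem 1 with vanishing error needs $\liminf n\sigma^2\beta_{\min}^2\ge1$. The same comparison at $I/\beta_{\max}$, with factor $1+n^{-1/2}$, shows that Theorem 2(ii) needs $\limsup n\sigma^2\beta_{\max}^2\le1$. $\quad\Box$

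\medskip
The dependence of (\ref{dim}) on $n$ is optimal, and sparsity does not help.

\medskip\noindent{\it THEOREM 3 (Necessity of Linear Dimension)}. Fix $a>0$ and $\beta_{\min}<\beta_{\max}$. There are $c,C>0$, depending only on these numbers, such that if $mp\ge Cn$ and $\sigma^2\le a/n$, then every reduction of $\TS(n)$ to $\WN(\sigma^2)$ has error at least $c$. This holds already for the i.i.d.\ processes that satisfy (A1)--(A3) and have at most one edge. $\quad\bullet$

\medskip
The proof is in Appendix \ref{appD}. We next apply Theorem 1 to the graph. For $j<k$ define
\[
D=m^2(2L+1),\qquad V_{jk}=\sigma^{-2}\sum_{|\tau|\le L}\|\hat\Theta_\tau^{(jk)}\|_F^2 ,
\]
and let $\pi_{jk}$ be the upper tail probability of the $\chi^2_D$ law at $V_{jk}$.

\medskip\noindent{\it THEOREM 4 (Edge Tests and Graph Recovery)}. Assume the conditions of Theorem 1 and let $0<\alpha<1$.
\begin{itemize}
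\item[(i)] Up to $e^{-cn/L}$ in total variation, the $V_{jk}$ are mutually independent $\chi^2_D$ variables with noncentrality parameters $\omega_{jk}^2/\sigma^2$.
\item[(ii)] The Benjamini--Hochberg rule at level $\alpha$, applied to the $\pi_{jk}$, has FDR at most $\alpha+e^{-cn/L}$.
\item[(iii)] Put $\xi=\ln(p^2/\alpha)$ and $\hat{\mathcal E}=\big\{\{j,k\}:V_{jk}>D+2\sqrt{D\xi}+2\xi\big\}$. If every edge has
\begin{equation}\label{bmin}
\omega_{jk}^2\ge\sigma^2\big(8\sqrt{D\xi}+12\xi\big),
\end{equation}
then $\hat{\mathcal E}=\mathcal E_0$ with probability at least $1-\alpha-e^{-cn/L}$. $\quad\bullet$
\end{itemize}
The proof is also in Appendix \ref{appD}.

\medskip\noindent{\it REMARK 3}. For fixed $m$, $L$ and $\alpha$, condition (\ref{bmin}) asks for $\omega_{jk}^2$ of order $(\ln p)/n$, however many edges there are. In the same normalization, \cite[Theorem 3]{Tugnait} asks for order $(p+|\mathcal E_0|)(\ln p)/K$ with $K=o(n)$.

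Cross-validation also becomes available. Draw independent noise arrays $\Xi^{(1)},\dots,\Xi^{(J)}$ as in (\ref{wn}), with average $\bar\Xi$. Up to the error in Theorem 1, the arrays $\hat\Theta+\sigma\sqrt J(\Xi^{(i)}-\bar\Xi)$ are independent observations from $\WN(J\sigma^2)$, because they are jointly Gaussian and uncorrelated.

Finally, under (A3), Theorems 1 and 2(i) together convert the time series into $\FD(M,K)$ with $M=L+1$ and $K$ of order $n/L$. The constants now depend also on $\beta_{\max}/\beta_{\min}$. After this preprocessing, the likelihood used in \cite{Tugnait} is correct up to an exponentially small error, with a number of frequencies that does not grow with $n$. $\quad\Box$

\section{CONCLUSIONS}
A Gaussian vector autoregression can be converted in polynomial time into a white noise observation of its inverse PSD, as long as its dimension is at most a small multiple of the sample size. No such conversion exists at the parametric noise level once the dimension exceeds a large multiple. Graph learning in the first range is a collection of independent chi-square tests.

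Several questions remain. The reverse conversion in Theorem 2(ii) falls short of linear dimension by a logarithmic factor. The two sides of (\ref{sandwich}) differ by about $(\beta_{\max}/\beta_{\min})^2$ in sample size, and by Remark 2 this gap can be closed only with a different noise model. We have not optimized the constant in (\ref{dim}) or tested the sampler numerically.

\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
We use three standard facts. For (F1) and (F2) see \cite[Chs.\ 4, 5]{Ver}, and for (F3) see \cite{DMR}.
\begin{itemize}
\item[(F1)] For each $\eta>0$ there is $c_\eta>0$ such that a $d\times N$ standard real or complex Gaussian matrix $X$ with $d\le c_\eta N$ satisfies $\|XX^H/N-I\|\le\eta$ with probability at least $1-e^{-c_\eta N}$. A symmetric $q\times q$ matrix with zero diagonal and independent uniform signs above it has norm at most $C\sqrt q$ with probability at least $1-e^{-q}$.
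\item[(F2)] If a set has standard Gaussian measure $F(y)$, then its $u$-neighborhood has measure at least $F(y+u)$.
\item[(F3)] The distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$.
\end{itemize}

\subsection{PROOF OF LEMMA 1}\label{appA}
Let $\nabla^2$ be the Laplacian on $\Hd$. For a polynomial $f$ we have $\E f(A+G)=e^{\nabla^2/2}f(A)$ and $\E f(A+\iota G)=e^{-\nabla^2/2}f(A)$, where the series terminate. These operators are inverse to each other, which gives (\ref{conv}).

On unitarily invariant functions the Laplacian has the classical radial form $\Delta(a)\nabla^2f=\sum_j\partial_{a_j}^2(\Delta(a)f)$. Also $\Delta(a)(\det A)^\nu=\det[a_j^{\nu+i-1}]$ and $e^{-\partial_a^2/2}a^j=H_j(a)$. This gives (\ref{herm}).

Since $1\le d\le c\nu$, taking $c$ small makes $\nu$ large and $d/\nu$ small. We use this without further mention.

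\medskip\noindent{\it Part (i)}. Let $\rho$ be the Gauss quadrature measure for $\varphi$ with $\nu+d$ nodes. It has the moments of $\varphi$ up to order $2(\nu+d)-1$, so $H_0,\dots,H_{\nu+d-1}$ are orthogonal for $\rho$. Its nodes are the zeros of $H_{\nu+d}$. They lie in $[-r_0,r_0]$, where $r_0=2\sqrt{\nu+d}\le(2+\kappa/2)\sqrt\nu$.

Let $y=(y_1,\dots,y_\nu)$ have law proportional to $\Delta(y)^2\prod_i\rho(dy_i)$. Then, as in \cite{BrH},
\begin{equation}\label{heine}
P_\nu(A)=\E\prod_{j=1}^d\prod_{i=1}^\nu(a_j-y_i).
\end{equation}
To check this, note that $\Delta(y)\Delta(a)\prod_{i,j}(a_j-y_i)$ is the determinant of $H_0,\dots,H_{\nu+d-1}$ evaluated at the points $(y,a)$. Multiply it by $\Delta(y)=\det[H_{k-1}(y_i)]$ and integrate. In the Laplace expansion, orthogonality leaves only the minor in (\ref{herm}).

On $\cC_\nu$ every factor in (\ref{heine}) is at least $g_0=\kappa\sqrt\nu/2$. Hence $P_\nu>0$ and $0<\partial_{a_j}\ln P_\nu\le\nu/g_0$. The ordered eigenvalues are $1$-Lipschitz in $A$, so the Lipschitz bound follows.

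Differentiating (\ref{heine}) twice in a unit direction $v\in\mathbb R^d$ and dropping a negative term gives
\[
\partial_v^2\ln P_\nu\le\operatorname{Var}\sum_if(y_i),\qquad f(y)=\sum_j\frac{v_j}{a_j-y}.
\]
The variance refers to the ensemble with $\rho$ replaced by the positive measure $\tilde\rho(dy)=\prod_j(a_j-y)\rho(dy)$. This ensemble is determinantal, with kernel $\mathcal K(y,y')=\sum_{k<\nu}\psi_k(y)\psi_k(y')$, where the $\psi_k$ are the orthonormal polynomials of $\tilde\rho$ \cite[Sec.\ 4.2]{AGZ}. The variance therefore equals
\[
\tfrac12\iint(f(y)-f(y'))^2\,\mathcal K(y,y')^2\,\tilde\rho(dy)\tilde\rho(dy').
\]
By the Christoffel--Darboux formula,
\[
(y-y')\mathcal K(y,y')=b_\nu\big(\psi_\nu(y)\psi_{\nu-1}(y')-\psi_{\nu-1}(y)\psi_\nu(y')\big),\qquad b_\nu=\int y\,\psi_\nu\psi_{\nu-1}\,d\tilde\rho,
\]
and $|b_\nu|\le r_0$. The Lipschitz constant of $f$ on $[-r_0,r_0]$ is at most $\sqrt d/g_0^2$. So the variance is at most $r_0^2d/g_0^4\le Cd/\nu\le1/2$.

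Thus $\ln P_\nu-\sum_ja_j^2/4$ is a concave symmetric function of the eigenvalues. Such a function is concave in the matrix \cite{Davis}.

\medskip\noindent{\it Part (ii)}. We treat one eigenvalue at a time. Put $a_*=(2+\kappa)\sqrt\nu$. We claim that for every $\mu\ge(1+\delta)\sqrt\nu$ and every polynomial $Q=\sum_{j=\nu-d}^{\nu+2d}c_jH_j$,
\begin{equation}\label{onedim}
\int_{-\infty}^{a_*}|Q(a)|\varphi(a-\mu)\,da\le e^{-\delta^3\nu/200}J,\qquad J:=\int_{\mathbb R}|Q(a)|\varphi(a-\mu)\,da .
\end{equation}

First consider a single $H_j$ with $\nu-d\le j\le\nu+2d$. We have $\int H_j^2\varphi=j!$ and $\varphi(a-\mu)^2/\varphi(a)=e^{\mu^2}\varphi(a-2\mu)$. Since $a_*\le2\mu$, the Cauchy--Schwarz inequality gives
\[
I_j:=\int_{-\infty}^{a_*}|H_j(a)|\varphi(a-\mu)\,da\le\sqrt{j!}\,\exp\Big(\frac{\mu^2}2-\frac{(2\mu-a_*)^2}4\Big).
\]
Write $\mu=r\sqrt\nu$, so that $r\ge1+\delta$. By Stirling's formula,
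\[
\ln(I_j/\mu^j)\le\nu\big(\phi(r)+\kappa(r-1)\big)+C(dr^2+\ln\nu),
\]
where
\[
\phi(r)=\frac{r^2-1}2-\ln r-(r-1)^2=-\int_1^r\frac{(u-1)^2}u\,du\le-\frac{(r-1)^3}{3r}.
\]
Now $(r-1)^2/(3r)\ge\delta^2/6=2\kappa$ and $(r-1)/r\ge\delta/2$. Hence $\phi(r)+\kappa(r-1)\le-(r-1)^3/(6r)\le-\delta^3r^2/48$, and for small $c$,
\begin{equation}\label{single}
I_j\le\mu^je^{-\delta^3\mu^2/50}.
\end{equation}

Next we bound the coefficients of $Q$ in terms of $J$. For complex $z$ we have $\int H_j(a)\varphi(a-z)\,da=z^j$. Let $\eta^2=\delta^3/50$ and $\zeta=1+\iota y$ with $y\in[-\eta,\eta]$. Then $|\varphi(a-\mu\zeta)|\le e^{\eta^2\mu^2/2}\varphi(a-\mu)$ and $|\zeta|\ge1$, so
\[
\Big|\sum_jc_j\mu^j\zeta^{\,j-\nu+d}\Big|\le\Big|\sum_jc_j(\mu\zeta)^j\Big|\le e^{\delta^3\mu^2/100}J .
\]
The sum on the left is a polynomial in $y$ of degree at most $3d$. By Bernstein's inequality, such a polynomial is bounded at any complex $y$ by $(1+2|y|/\eta)^{3d}$ times its maximum modulus on $[-\eta,\eta]$. On the circle $|\zeta|=1$ we have $|y|\le2$. Cauchy's estimate therefore gives
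\[
|c_j|\mu^j\le(5/\eta)^{3d}e^{\delta^3\mu^2/100}J .
\]
Together with (\ref{single}), this bounds the left side of (\ref{onedim}) by $(3d+1)(5/\eta)^{3d}e^{-\delta^3\mu^2/100}J$. Claim (\ref{onedim}) follows for small $c$.

Now write $A=U\operatorname{diag}(a)U^H$, with $U$ unitary and $a\in\mathbb R^d$ unordered. By Weyl's integration formula, $dA$ becomes a constant times $\Delta(a)^2\,da\,dU$. For fixed $U$, (\ref{herm}) shows that $|P_\nu(A)|\gamma(A-W)\,dA$ is proportional to
\[
\big|\Delta(a)\det[H_{\nu+i-1}(a_j)]\big|\prod_j\varphi(a_j-\mu_j)\,da,\qquad\mu_j=[U^HWU]_{jj}\ge(1+\delta)\sqrt\nu .
\]
Fix also all eigenvalues except $a_j$. The expression inside the absolute value is then a polynomial of degree $d-1$ in $a_j$ times a linear combination of $H_\nu(a_j),\dots,H_{\nu+d-1}(a_j)$. By the recurrence $aH_k=H_{k+1}+kH_{k-1}$, it has the form of $Q$.

Apply (\ref{onedim}), integrate over the remaining variables, and sum over $j$. If $I_{\rm in}$ and $I_{\rm out}$ are the integrals of $|P_\nu(A)|\gamma(A-W)$ over $\cC_\nu$ and its complement, we get
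\[
I_{\rm out}\le d\,e^{-\delta^3\nu/200}(I_{\rm in}+I_{\rm out}).
\]
By part (i) and (\ref{conv}), $I_{\rm in}\le(\det W)^\nu+I_{\rm out}$. Rearranging proves (ii). $\quad\blacksquare$

\subsection{PROOF OF THEOREM 1}\label{appB}
The blocks of the time series are dependent, so $W$ is not a Wishart matrix. The next lemma needs only a conditional Wishart form. For a linear subspace $\cU$ of $\Hd$, the subscripts $\cU$ and $\perp$ denote the projections on $\cU$ and on its orthogonal complement.

\medskip\noindent{\it LEMMA 2}. Let $d\le c\nu$ and $T\in\cU$. Let $W$ be a random matrix such that, given $W_\perp$, the density of $W_{\cU}$ is proportional to $(\det W)^\nu e^{-\tr(TW)}\mathbf 1\{W\succ0\}$. Suppose that $W\succeq(1+2\delta)\sqrt\nu\,I$ with probability at least $1-\varepsilon_0$. Draw $A$ from $k_\nu(\cdot\,|\,W)$ and put $Z=A-W$. Then the law of $Z_{\cU}$ is within $C(\varepsilon_0+e^{-c\nu})$ of the law of $T+G_{\cU}$. $\quad\bullet$

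\medskip\noindent{\it Proof}. We may assume $\varepsilon_0\le1/2$. Put $\cW_i=\{W\succeq(1+i\delta)\sqrt\nu\,I\}$ for $i=1,2$. On $\{W\succ0\}$ the law of $W$ is $(\det W)^\nu e^{-\tr(TW)}dW_{\cU}\,\rho(dW_\perp)$ for some measure $\rho$. For $W\in\cW_1$, (\ref{conv}) and Lemma 1(ii) show that the normalizing constant of (\ref{kernel}) is within a factor $1\pm e^{-c\nu}$ of $(\det W)^\nu$. So the law of $(W,Z)$ is within $\varepsilon_1=C(\varepsilon_0+e^{-c\nu})$ of the probability measure
\[
\Pi\ \propto\ \mathbf 1\{W\in\cW_1\}\,\mathbf 1\{W+Z\in\cC_\nu\}\,P_\nu(W+Z)\,\gamma(Z)\,e^{-\tr(TW)}\,dW_{\cU}\,\rho(dW_\perp)\,dZ .
\]

Replace the variable $W_{\cU}$ by $A_{\cU}=W_{\cU}+Z_{\cU}$, and condition on $(A_{\cU},W_\perp,Z_\perp)$. This fixes $A$. Since $\tr(TW)=\tr(TA)-\tr(TZ_{\cU})$, the conditional density of $Z_{\cU}$ under $\Pi$ is proportional to
\[
e^{-\|Z_{\cU}-T\|_F^2/2}\,\mathbf 1\{A-Z\in\cW_1\}.
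\]
Let $E_i=\{Z_{\cU}:A-Z\in\cW_i\}$, and let $h_i$ be the probability of $E_i$ under the law of $T+G_{\cU}$. The conditional law of $Z_{\cU}$ is at distance $1-h_1$ from that law. It remains to show that $h_1$ is usually close to one.

We have $\E_\Pi\{1-h_2/h_1\}=\Pi(W\notin\cW_2)\le\varepsilon_0+\varepsilon_1$. By Markov's inequality, $h_1\le2h_2$ outside an event of probability $2(\varepsilon_0+\varepsilon_1)$. The set $E_1$ contains the $u$-neighborhood of $E_2$, where $u=\delta\sqrt\nu\ge1$. Writing $h_2=F(y)$, fact (F2) gives $h_1\ge F(y+u)$.

By log-concavity of $F$, the ratio $F(y+u)/F(y)$ decreases in $y$. At $y=-1$ it is at least $F(0)/F(-1)>3$. So $h_1\le2h_2$ forces $y>-1$, and then $1-h_1\le1-F(u-1)\le e^{-c\nu}$. Averaging over the conditioning variables proves the lemma. $\quad\blacksquare$

\medskip\noindent{\it PROOF OF THEOREM 1}. For small $c$, condition (\ref{dim}) makes $d/\nu$ as small as needed. It also gives $2\nu b\ge n-2b-2qb^2\ge(1-\delta)n$. In particular $\nu\ge cn/L$.

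{\it Conditional law of the samples.} Put $e(t)=\sum_\tau\Theta_\tau x(t-\tau)$. Since $\Phi S=I$,
\[
\E\{e(s)x^\top(t)\}=\mathbf 1\{s=t\}I,\qquad\E\{e(s)e^\top(t)\}=\Theta_{s-t}.
\]
For a finite set $\mathcal I$ of times, $e_{\mathcal I}$ is therefore independent of the samples outside $\mathcal I$ and has covariance $[\Theta_{s-t}]_{s,t\in\mathcal I}$. Hence, given the samples outside $\mathcal I$, the density of $x_{\mathcal I}$ is proportional to
\begin{equation}\label{markov}
\exp\Big(-\frac12\sum_{s,t\in\mathcal I}x^\top(s)\Theta_{s-t}x(t)-\sum_{s\in\mathcal I,\,t\notin\mathcal I}x^\top(s)\Theta_{s-t}x(t)\Big).
\end{equation}

Call the first $L$ and last $L$ positions of a block its rim, and the rest its core. Let $\cU$ be the space of Hermitian matrices whose rim-by-rim submatrix is zero. Let $T_0$ be the projection on $\cU$ of the real symmetric matrix $[\Theta_{s-t}]_{s,t\in[b]}$. Put $X=[z_1,\dots,z_w]$. A core interacts in (\ref{markov}) only with its own block. So, given all rims, the cores have density proportional to
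\[
\exp\Big(-\frac12\sum_{i=1}^{2w}u_i^\top T_0u_i\Big)=e^{-\tr(T_0XX^H)}=e^{-\tr(TW)},\qquad T=T_0/\lambda .
\]

{\it Conditional law of $W$.} Split the rows of $X$ into rim rows $X_r$ and core rows $X_c$, numbering $d_r$ and $d_c$. Almost surely $X_r$ has full row rank. Decompose $X_c$ along the row space of $X_r$ and its orthogonal complement, which has dimension $w-d_r$. The first component is in linear bijection with $W_{cr}$. The Gram matrix of the second is $\lambda^{-1}$ times the Schur complement $W_{cc}-W_{cr}W_{rr}^{-1}W_{rc}$.

The map $Y\mapsto YY^H$ sends Lebesgue measure on $\mathbb C^{d_c\times(w-d_r)}$ to a multiple of $\det(\cdot)^{w-d_r-d_c}$ on the positive definite cone \cite{Goodman}. This exponent is $\nu$, and the Schur complement has determinant $\det W/\det W_{rr}$. So, given the rims, $W_{\cU}$ has density proportional to $(\det W)^\nu e^{-\tr(TW)}\mathbf 1\{W\succ0\}$. This density depends on the rims only through $W_{rr}$, that is, through $W_\perp$. The first hypothesis of Lemma 2 holds.

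{\it Lower bound on $W$.} By (A2), the series can be realized as $\sqrt{\beta_{\min}}$ times a standard white sequence plus an independent Gaussian series with PSD $S-\beta_{\min}I$. Accordingly $X=\sqrt{\beta_{\min}}X_1+X_2$, where $X_1$ is standard complex Gaussian and independent of $X_2$. Given $X_2$, choose a $w\times\nu$ matrix $N$ with orthonormal columns and $X_2N=0$. Then $X_1N$ is standard complex Gaussian. By (F1), with probability at least $1-e^{-c\nu}$,
\[
W\succeq\lambda XNN^HX^H=\lambda\beta_{\min}(X_1N)(X_1N)^H\succeq\lambda\beta_{\min}(1-\delta)\nu I=(1+2\delta)\sqrt\nu\,I .
\]

{\it Conclusion.} By Lemma 2, the law of $\lambda Z_{\cU}$ is within $Ce^{-c\nu}$ of that of $T_0+\lambda G_{\cU}$. After decreasing $c$, this error is at most $e^{-cn/L}$. The blocks $[s,s-\tau]$ in Step 4 are distinct, lie on or below the diagonal, and have $s$ in the core. For these blocks $T_0[s,s-\tau]=\Theta_\tau$, and the matrices $\operatorname{Re}G[s,s-\tau]$ are independent with the law of $\Xi_\tau/\sqrt2$. Averaging gives (\ref{wn}) with $\sigma^2=\lambda^2/(2(b-2L))$. Finally $b-2L\ge(1-\delta)b$, so
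\[
n\beta_{\min}^2\sigma^2\le(1+2\delta)^2(1-\delta)^{-4}\le1+10\delta .\qquad\blacksquare
\]

\subsection{PROOF OF THEOREM 2}\label{appC}
The same polynomial serves in the reverse direction.

\medskip\noindent{\it LEMMA 3}. Let $d\le cK$. There is a randomized map which, for every $T\succeq(1+\delta)\sqrt K\,I$ in $\Hd$, sends $Z=T+G$ to an output whose law is within $e^{-cK}$ of that of $K$ independent $\mathcal N_c(0,T^{-1})$ vectors. $\quad\bullet$

\medskip\noindent{\it Proof}. For $X\in\mathbb C^{d\times K}$ put $W=XX^H$. The target density is $p_T(X)=\pi^{-dK}(\det T)^Ke^{-\tr(TW)}$. Define
\[
g(X|Z)=\pi^{-dK}P_K(Z+W)\frac{\gamma(Z+W)}{\gamma(Z)},\qquad g_+(X|Z)=g(X|Z)\,\mathbf 1\{Z+W\in\cC_K\}.
\]
By Lemma 1(i), $g_+\ge0$. The map draws $X$ from the density proportional to $g_+(\cdot|Z)$. Equivalently, it draws $W$ from a log-concave density and multiplies $W^{1/2}$ by a uniformly random matrix with orthonormal rows.

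Completing the square shows that, for every $T\succ0$,
\begin{equation}\label{square}
\gamma(Z-T)\,g(X|Z)=p_T(X)\,(\det T)^{-K}P_K(Z+W)\,\gamma(Z+W-T).
\end{equation}
The right side is absolutely integrable in $(X,Z)$. Integrating over $Z$ and using (\ref{conv}) gives $\E\,g(X|Z)=p_T(X)$. So $\int g(X|Z)\,dX$ has mean one for all $T$ in an open set. By completeness of the Gaussian location family, it equals one for almost every $Z$.

For $T$ as in the lemma, (\ref{square}) and Lemma 1(ii) give $\E\int|g-g_+|\,dX\le e^{-cK}$. Normalizing $g_+$ changes it in $L^1$ by $|\int g_+dX-1|\le\int|g-g_+|\,dX$. The output density is therefore within $2e^{-cK}$ of $p_T$ in $L^1$. $\quad\blacksquare$

\medskip\noindent{\it PROOF OF THEOREM 2(i)}. The noise array in (\ref{wn}) is standard Gaussian for the squared norm $\frac12\sum_{|\tau|\le L}\|\Theta_\tau\|_F^2$. Since $M>L$, Parseval's identity on the $2M$ frequencies $\pm f_k$ gives
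\[
\sum_{k=1}^M\|\Phi(f_k)\|_F^2=M\sum_{|\tau|\le L}\|\Theta_\tau\|_F^2 .
\]
So the linear map from coefficient arrays to $(\Phi(f_k))_k\in\mathbb H_q^M$ is $\sqrt{2M}$ times an isometry. Apply it to $Y$, and add independent Gaussian noise of variance $2M\sigma^2$ on the orthogonal complement of its range. The result is $\Phi(f_k)+\varsigma G_k$, $k\in[M]$, with independent $G_k$ and $\varsigma=\sigma\sqrt{2M}$.

By hypothesis $\Phi(f_k)/\varsigma\succeq(1+\delta)\sqrt K\,I$. Apply Lemma 3 to $\Phi(f_k)/\varsigma+G_k$ for each $k$, and divide the output by $\sqrt\varsigma$. $\quad\blacksquare$

\medskip\noindent{\it PROOF OF THEOREM 2(ii)}. Here constants may also depend on $\beta_{\max}/\beta_{\min}$. We generate short independent segments and then join them.

{\it Decay.} Put $\varrho=1-\beta_{\min}/\beta_{\max}$. In the expansion $S=\beta_{\min}\sum_{i\ge0}(I-\beta_{\min}\Phi)^i$, the $i$th power has degree at most $iL$ and norm at most $\varrho^i$. Hence
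\begin{equation}\label{decay}
\|R(\tau)\|\le\beta_{\max}\varrho^{|\tau|/L}.
\end{equation}
Let $g=\lceil C_1L\ell\rceil$ with $C_1$ large, and set
\[
M=\lceil1/(2\delta)\rceil(g+L),\qquad b=2M,\qquad h=b-g-L\ge(1-\delta)b,
\]
\[
K_1=\lceil n/h\rceil,\qquad K_2=\lceil\delta(K_1+1)\rceil,\qquad K_3=\lceil(1+\delta)K_1\rceil,\qquad K=K_2+K_3 .
\]
For large $C$, the hypothesis on $n$ makes $K_1$ exceed any prescribed multiple of $Lq+\ell$, and gives $bK\le(1+4\delta)n$. Since $(1+\delta)^2(1+4\delta)(1-10\delta)\le1$, part (i) applies. At the cost of an error $\varepsilon/4$, we may assume that we hold exact data from $\FD(M,K)$.

{\it Segments.} From one vector $v_k$ at each frequency, form
\[
y(t)=\frac2{\sqrt b}\sum_{k=1}^M\operatorname{Re}\big(v_ke^{\iota2\pi f_kt}\big),\qquad t\in[b].
\]
This yields $K$ independent Gaussian segments. The $b$ vectors $b^{-1/2}(e^{\pm\iota2\pi f_kt})_{t\in[b]}$ are orthonormal. So the covariance and precision matrices of a segment have $(s,t)$ blocks
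\[
\sum_{j\in\mathbb Z}(-1)^jR(s-t+jb)\qquad\text{and}\qquad\sum_{j\in\mathbb Z}(-1)^j\Theta_{s-t+jb},
\]
respectively. For $L<s\le b-L$ the second block equals $\Theta_{s-t}$.

Call $L$ consecutive values a window. By (\ref{markov}), the conditional law of the values at positions $L+1,\dots,h$, given the windows $[L]$ and $h+[L]$, is the same in a segment as in the stationary series. In row-vector form this law is
\begin{equation}\label{reg}
\text{interior}=(\text{two windows})\,\Gamma+\text{noise},
\end{equation}
with an unknown matrix $\Gamma$ and independent zero-mean Gaussian noise of unknown covariance.

Let $\Sigma$ be the covariance of one window of the stationary series. Consider $O(n)$ windows separated by gaps of at least $g$ positions, either in the stationary series or, with gaps measured cyclically, in independent segments. By (\ref{decay}), their joint covariance differs from that of independent $\mathcal N(0,\Sigma)$ vectors by at most $C\beta_{\max}\varrho^{g/L}$ in every entry. By (F3), the two laws are within $Cnq\varrho^{g/L}$. This is at most $\varepsilon/8$ for large $C_1$, since $q\le n$.

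{\it Joining.} Each segment contains at least $1/\delta$ windows separated in this way. From the first $K_2$ segments take $K_1+1$ such windows $J_0,\dots,J_{K_1}$, and place $J_i$ at times $ih+[L]$ of the output. Their joint law is within $\varepsilon/4$ of that of the corresponding windows of the stationary series. It remains to fill the $K_1$ interiors independently according to (\ref{reg}).

Let $B'$ be the $K_1\times2Lq$ matrix with rows $(J_{i-1},J_i)$. For the other $K_3$ segments, let the rows of $B$ hold the two windows in (\ref{reg}) and let the rows of $X$ hold the interiors. Then $X=B\Gamma+E$, where $E$ has i.i.d.\ noise rows and is independent of $(B,B')$.

Suppose first that all the windows are independent $\mathcal N(0,\Sigma)$ vectors, and put $\Sigma_2=\operatorname{diag}(\Sigma,\Sigma)$. Apply (F1) to $B$, and separately to the odd and the even rows of $B'$. With probability at least $1-3e^{-cK_1}$,
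\[
B'^\top B'\preceq(1+\delta/3)K_1\Sigma_2\prec(1-\delta/3)K_3\Sigma_2\preceq B^\top B .
\]
Under the actual law, $B'^\top B'\prec B^\top B$ thus holds with probability at least $1-\varepsilon/4$.

On this event choose a $K_1\times K_3$ matrix $N$ with orthonormal rows and $NB=0$. This is possible because $K_3\ge K_1+2Lq$. Define
\[
Q=B'(B^\top B)^{-1}B^\top+\big(I-B'(B^\top B)^{-1}B'^\top\big)^{1/2}N .
\]
Then $QQ^\top=I$ and $QB=B'$, so $QX=B'\Gamma+QE$. Given $(B,B')$, the rows of $QE$ are again i.i.d.\ with the noise law in (\ref{reg}). The rows of $QX$ are therefore interiors with exactly the required conditional law.

The output has length $K_1h+L\ge n$, and we keep its first $n$ values. The errors add up to less than $\varepsilon$. $\quad\blacksquare$

\subsection{PROOFS OF THEOREMS 3 AND 4}\label{appD}
\noindent{\it PROOF OF THEOREM 3}. By rescaling we may assume $\beta_{\min}<1<\beta_{\max}$, and by adding noise that $\sigma^2=a/n$. Let $h>0$ be a small constant and $\theta=h/\sqrt n$. Choose coordinates $u\ne v$ in $[q]$ and a sign $s$ uniformly at random. Let the $x(t)$ be i.i.d.\ with precision matrix
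\[
\Theta_0=I+s\theta(e_ue_v^\top+e_ve_u^\top),
\]
where $e_u$ is the $u$th unit vector. For small $h$ these processes satisfy (A1)--(A3), and they have at most one edge.

Given an array $Y$, let $\Omega$ have zero diagonal and off-diagonal entries $\Omega_{ij}=\operatorname{sign}[Y_0]_{ij}$. Define
\[
\Psi=s\,\Omega_{uv}\,\mathbf 1\{\|\Omega\|\le C_2\sqrt q\}\in[-1,1].
\]
In $\WN(\sigma^2)$, the entries of $\Omega$ above the diagonal are independent uniform signs, with one exception. Changing that entry changes $\|\Omega\|$ by at most $2$. By (F1), for a suitable absolute constant $C_2$ and $h\le\sqrt a$,
\begin{equation}\label{lo}
\E\Psi\ge2F(h/\sqrt a)-1-e^{-q}\ge\frac h{2\sqrt a}-e^{-q}.
\end{equation}

Now let $Y$ be produced from the time series by any randomized map. Put $B=\sum_tx(t)x^\top(t)$. Let $\E_0$ denote expectation when the samples are standard white and independent of $(u,v,s)$. The likelihood ratio is $\Lambda=(1-\theta^2)^{n/2}e^{-s\theta B_{uv}}$, and direct computation gives
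\[
\E_0(\Lambda-1+s\theta B_{uv})^2=\frac{(1-\theta^2)^n}{(1-4\theta^2)^{n/2}}-1-\frac{2n\theta^2}{1-\theta^2}+n\theta^2\le Ch^4 .
\]
Since $B\succeq0$, we have $|\tr(B\Omega)|\le\|\Omega\|\tr B$. Also $\E_0\tr B=nq$. Averaging over $(u,v,s)$,
\begin{equation}\label{hi}
\E\Psi=\E_0\{\Lambda\Psi\}\le-\frac{\theta\,\E_0\big\{\tr(B\Omega)\mathbf 1\{\|\Omega\|\le C_2\sqrt q\}\big\}}{q(q-1)}+Ch^2\le2C_2h\sqrt{n/q}+Ch^2 .
\end{equation}
Choose $h$ small and then $q/n$ large. Then (\ref{lo}) exceeds (\ref{hi}) by at least $h/(4\sqrt a)$. Since $|\Psi|\le1$, for some $(u,v,s)$ the law of the output is at distance at least $h/(8\sqrt a)$ from $\WN(\sigma^2)$. $\quad\blacksquare$

\medskip\noindent{\it PROOF OF THEOREM 4}. By Theorem 1 it suffices to argue in the model (\ref{wn}) and add $e^{-cn/L}$. There $V_{jk}$ is the sum of squares of $D$ independent Gaussian variables of unit variance. Different pairs use disjoint sets of variables, and by (\ref{strength}) the squared means add up to $\omega_{jk}^2/\sigma^2$. This proves (i).

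The $\pi_{jk}$ are then independent, and uniform for non-edges. Under these conditions the Benjamini--Hochberg rule has FDR at most $\alpha$ \cite{BenH}. This proves (ii).

A $\chi_D^2$ variable $V$ with noncentrality $\mu$ satisfies \cite[Lemma 8.1]{Birge}
\[
\Pr\big\{V\ge D+\mu+2\sqrt{(D+2\mu)\xi}+2\xi\big\}\le e^{-\xi},\qquad\Pr\big\{V\le D+\mu-2\sqrt{(D+2\mu)\xi}\big\}\le e^{-\xi}.
\]
Use the first bound for non-edges. For edges, use the second bound with $2\sqrt{(D+2\mu)\xi}\le2\sqrt{D\xi}+\mu/2+4\xi$ and (\ref{bmin}). Each pair is misclassified with probability at most $e^{-\xi}=\alpha/p^2$, and a union bound gives (iii). $\quad\blacksquare$

\end{document}
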